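# The Adaptive Query Complexity of Learning Mixtures of Sparse Linear Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of sparse linear regressions, a query is answered with its noisy inner product with one of $L$ unknown $k$-sparse vectors in $\mathbb R^n$, chosen at random. We determine how many adaptive queries with entries in $[-1,1]$ are needed to learn all the vectors. For every fixed $L\ge2$, Gaussian noise level $\sigma$ and Euclidean error $\epsilon\le\sigma$, the answer is
$$\Theta\Big(k\log\frac{en}{k}\,\Big(\frac\sigma\epsilon\Big)^2+\log(en)\Big(\frac\sigma\epsilon\Big)^4+\Big(\frac\sigma\epsilon\Big)^{2L}\Big).$$
The first term is the cost of learning one vector, so the missing labels cost only an additive amount that does not depend on $k$. We also find the answer in every $\ell_p$ norm with $1\le p\le2$. For $\ell_1$ error $\sigma$ it is $\Theta(k^2\log n)$, while non-adaptive algorithms need $\Omega(k^L)$ queries. The gap becomes exponential when $L$ grows. The algorithm is efficient and needs no assumption on precision, separation or norms. It works by learning queries that pull the components apart.

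## 1 Introduction

Mixtures of linear regressions [5] describe data that come from several linear models, with no record of which model produced which response. When the models are sparse and the learner chooses the measurements, the problem extends compressed sensing from one signal to many. Yin et al. [2] and Krishnamurthy, Mazumdar, McGregor and Pal [1] asked how few queries suffice. The hard case is the one in which the noise exceeds the desired accuracy. A response then says almost nothing about the component it came from.

**Formal Problem Statement.** Let $\beta^1,\dots,\beta^L\in\mathbb R^n$ be unknown, with $L\ge2$ and repetitions allowed. On a query $x\in[-1,1]^n$, the oracle returns
$$y=\langle x,\beta^\ell\rangle+\eta .$$
Here $\ell$ is uniform in $[L]$, $\eta\sim\mathcal N(0,\sigma^2)$, both are drawn afresh each time, and $\sigma$ is known. Queries may depend on earlier responses. An algorithm has *$\ell_p$ error $\epsilon$* if, for all $k$-sparse $\beta^1,\dots,\beta^L$, with probability at least $2/3$ its outputs can be ordered so that $\|\hat\beta^\ell-\beta^\ell\|_p\le\epsilon$ for all $\ell$.

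Without a bound on the queries, the noise could be scaled away. The noisy algorithms of [1] use entries of size $O_L(1)$, so they fit this model. We bound the amplitude rather than the expected signal power used in [1], because an expected bound can be evaded by rare, very large queries.

**Related Work.** Yin et al. [2] treat noise for $L=2$ and quantized vectors. For constant $L$ and entries in $\epsilon\mathbb Z$, the bound of [1] is $O(k\log^3n\,\exp((\sigma/\epsilon)^{2/3}))$. That paper notes that adaptivity saves its algorithm a logarithmic factor. Mazumdar and Pal [3] remove the precision assumption for $L=2$, with polynomial dependence on the noise. Gandikota, Mazumdar and Pal [4] recover the supports for general $L$. We know of no earlier determination of the noisy adaptive query complexity for any $L\ge2$. For one vector and queries of bounded energy, adaptivity gains at most a logarithmic factor [11].

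A separate line of work takes the queries to be independent Gaussian vectors. It has progressed from subexponential [6] to quasi-polynomial [7] to polynomial time [8]. Its sparse version appears to have a statistical-computational gap [9, 10].

Several of our ideas have precedents.

- Aligning samples by their order comes from the noiseless algorithm of [1].
- Finding a subspace from second moments and then solving a low-dimensional problem follows Doss et al. [12]. Our univariate moment arguments are standard [13, 14].
- Noisy power iteration and warm starts are used for quadratic bandits on the Euclidean ball [15, 16].
- Our determinant potential is modelled on barycentric spanners [19].
- Lower bounds that track the growth of information appear in [17, 18].

**Our Results and Techniques.** Put $\tau=\sigma/\epsilon$ and $\tau_p=k^{1/p-1/2}\,\tau$.

**Theorem 1.** *Fix $L\ge2$. Let $1\le p\le2$, $1\le k\le n$ and $\tau_p\ge1$. The least number of queries with which $\ell_p$ error $\epsilon$ can be achieved is*
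$$\Theta_L\Big(k\log(en/k)\,\tau_p^2+\log(en)\,\tau_p^4+\tau^{2L}\Big).$$

For $p=2$ and $k\ge\tau^{2L}$, learning the mixture therefore costs only a constant factor more than learning one vector. Rounding gives exact recovery of sparse quantized vectors, with a polynomial in place of the exponential in [1]. Theorem 2 below also covers vectors that are only approximately sparse, and it makes the dependence on $L$ explicit.

Adaptivity is essential for these bounds. Theorem 3 gives the following comparison for fixed $L$.

| Goal | Adaptive | Non-adaptive |
|---|---|---|
| $\ell_2$ error $\epsilon$, with $k\ge\tau^{2L}$ | $\Theta(k\log(en/k)\,\tau^2)$ | $\Omega(k\log(en/k)\,\tau^4)$ |
| $\ell_1$ error $\sigma$ | $\Theta(k^2\log(en))$ | $\Omega(k^L)$ |

*Upper bound.* A random query separates two vectors by about their $\ell_2$ distance. The best query separates them by their $\ell_1$ distance, which can be larger by a factor of order $\sqrt k$. We show that about $\tau^4$ responses suffice to improve a query substantially, even if they are far too few to identify any coordinate of any vector. We improve a set of queries in this way until the volume spanned by their responses stops growing. At that point the mixture decomposes into pieces of two kinds. Some have a strong response and can be learned at the single-vector rate. The others are close to vectors of small $\ell_1$ norm and can be learned at a cost independent of $k$.

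*Lower bound.* A query reveals much about a symmetric mixture only if it is already correlated with the signal. Hence the learner's information needs $\Omega(\tau_p^4)$ queries to double.

**Organization and Notation.** Section 2 collects the tools for aligning samples. Section 3 gives the adaptive algorithm, and Section 4 gives the lower bounds. The longer proofs are in the appendices.

Let $M$ be the $L\times n$ matrix with rows $\beta^\ell$. The Euclidean and operator norms are written $\|\cdot\|$, and $B_p$ is the $\ell_p$ unit ball. A *random sign vector* is uniform in $\{\pm1\}^n$. The letters $c,C$ denote absolute constants that may change from line to line, and $a\lesssim b$ means $a\le L^Cb$.

The vector $v_{(s)}$ keeps the $s$ entries of $v$ of largest magnitude. The distance of the mixture from sparsity is
$$\theta=\max_\ell\|\beta^\ell-\beta^\ell_{(k)}\|_1/\sqrt k .$$
We use two standard facts. If $w$ is $s$-sparse and $S$ is the union of the supports of $w$ and $g_{(s)}$, then
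$$\|v-v_{(s)}\|\le\|v\|_1/\sqrt s,\qquad \|g_{(s)}-w\|_p\le2\|(g-w)_S\|_p. \tag{1}$$
Running times count real arithmetic operations. Linear programming, eigendecomposition and root finding are treated as standard subroutines.

## 2 Aligning Samples by Their Order

Repeating one query gives samples from a univariate Gaussian mixture with equal weights.

**Lemma 1.** *Let $x\in[-1,1]^n$, $\gamma>0$ and $0<\delta<1/2$. With probability $1-\delta$, the sorted entries of $Mx$ can each be found within $\gamma$ using*
$$L^C\log(1/\delta)\big(1+(L^C\sigma/\gamma)^{2L}\big) \tag{2}$$
*queries.*

The proof is in Appendix B. Two nearby queries usually put the components in the same order, which lets us match their responses.

**Lemma 2.** *Let $W\in[-1,1]^{n\times r}$ with $r\lesssim1$. With probability $1-\delta$, the matrix $MW$ can be found within operator norm $\gamma$, up to a permutation of its rows. The number of queries has the form (2).*

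*Proof.* Draw $g$ uniformly from the unit sphere of $\mathbb R^r$, and put $t=1/(100L^2\sqrt r)$. With probability $0.99$, all pairs of rows $a,a'$ of $MW$ satisfy $|\langle g,a-a'\rangle|\ge t\|a-a'\|$. In that case an ordering of the rows by $\langle g,\cdot\rangle$ also orders them by $\langle g+te_j,\cdot\rangle$, for every $j$.

Apply Lemma 1 to $Wg/(2\sqrt r)$ and to each $W(g+te_j)/(2\sqrt r)$, with accuracy $\gamma L^{-C}$ and failure probability $1/(100r)$. Subtracting the sorted lists and multiplying by $2\sqrt r/t$ gives all columns of $MW$ in a common order.

To reach confidence $1-\delta$, repeat $O(\log(1/\delta))$ times and return an output that is close to more than half of the outputs. Closeness is measured by the largest distance between rows under the best matching. ∎

The same idea, combined with robust compressed sensing, recovers the whole mixture up to the noise level.

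**Lemma 3.** *With $\lesssim k\log(en/k)$ queries one can find a matrix $\tilde M$ such that, with probability $0.99$, $\|\tilde M-M\|\lesssim\sigma+\theta$ after a permutation of rows.*

The proof is in Appendix C.

## 3 Recovery Below the Noise Level

**Theorem 2.** *Let $\beta^1,\dots,\beta^L\in\mathbb R^n$ be arbitrary, and let $0<\epsilon\le\sigma$ and $\gamma>0$. There is an algorithm that makes at most*
$$L^C\Big(k\log(en/k)\,\tau^2+\log(en)\,\tau^4\Big)+\big(L^C\sigma/\gamma\big)^{2L}$$
*queries and whose outputs, with probability $0.9$, can be ordered so that*
$$\hat\beta^\ell-\beta^\ell\in\gamma B_1+(\epsilon+L^C\theta)B_2\qquad\text{for all }\ell .$$
*Its running time is polynomial in $n$, $L$ and the number of queries.*

The term with exponent $2L$ involves only the $\ell_1$ part of the error. Keeping the $k$ largest entries of each output and applying (1) gives the $\ell_1/\ell_1$ guarantee
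$$\|\hat\beta^\ell_{(k)}-\beta^\ell\|_1\le2\gamma+3\sqrt k\,\epsilon+L^C\max_j\|\beta^j-\beta^j_{(k)}\|_1 .$$

Our basic statistic is the following. For $u,u'\in[-1,1]^n$, let $y_\pm$ be the responses to $(u\pm u')/2$, and put $Z(u,u')=L(y_+^2-y_-^2)$. Then
$$\mathbb E\,Z(u,u')=\langle Mu,Mu'\rangle,\qquad \|Z(u,u')\|_{L^4}\lesssim\sigma^2+\|Mu\|^2+\|Mu'\|^2, \tag{3}$$
where $\|Z\|_{L^4}=(\mathbb EZ^4)^{1/4}$.

### 3.1 Two vectors: amplifying a query

For motivation, take the mixture $\{\beta,-\beta\}$ and a query $u$ with $a=\langle u,\beta\rangle>0$. For a random sign vector $x$, (3) gives $\mathbb E[Z(u,x)\,x]=2a\beta$. So a larger response $a$ gives better measurements of $\beta$. The next lemma turns these measurements into a new query. Define
$$H_\nu(v)=\sum_i\min\{|v_i|,\;v_i^2/\nu\}.$$

**Lemma 4 (Amplification).** *Let $x$ be a random sign vector, and let $Z$ be a real random variable that may depend on $x$. Suppose that $\|Z\|_{L^4}\le V$ and $\|\mathbb E[Zx]-v\|\le\nu\le V$. From $V$, $\nu$ and $\lceil V^2/\nu^2\rceil$ independent copies of $(x,Z)$, one can compute $u\in[-1,1]^n$ such that, with probability at least $4/5$,*
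$$\langle v,u\rangle\ge H_\nu(v)/1280-2\nu .$$

The proof is in Appendix D. The number of copies does not depend on $n$ or $k$.

In the example, suppose that $\|\beta\|$ and $a$ lie between $\epsilon$ and $\sigma$. Take $V\approx\sigma^2$ and $\nu\approx\epsilon^2$. About $\tau^4$ queries then produce a query with response about $\sum_i\min\{|\beta_i|,a\beta_i^2/\epsilon^2\}$. This is much larger than $a$ unless $\beta$ lies in a constant multiple of $aB_1+\epsilon B_2$. Indeed, splitting the entries of a vector at magnitude $\nu$ shows that
$$H_\nu(v)\le K\quad\Longrightarrow\quad v\in KB_1+\sqrt{K\nu}\,B_2. \tag{4}$$

### 3.2 Any number of vectors

With more vectors we must amplify up to $L$ directions, whose responses may have very different sizes. The analysis assumes $\theta\le\sigma$ until the last step of the proof of Theorem 2. Each parameter below that contains a factor $L^C$ has its exponent chosen after those of the earlier parameters.

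**The Initial Queries.** Let the columns of $Q$ be an orthonormal basis of the row space of $\tilde M$ from Lemma 3. Put $M_\perp=M(I-QQ^\top)$. Let $U_0$ have $r_0=1200L^2$ columns, each a random sign vector divided by $\sqrt{r_0}$. Fix $\bar\sigma=L^C\sigma$ so large that Lemma 2 with accuracy $\bar\sigma$ costs $\lesssim\log(1/\delta)$ queries, and so that with probability $0.98$
$$\|M_\perp\|\le\bar\sigma,\qquad MU_0U_0^\top M^\top\succeq\tfrac12MM^\top. \tag{5}$$
The first bound follows from Lemma 3. For the second, let $Y$ be an orthonormal basis of the row space of $M$. Then $\mathbb E\|Y^\top U_0U_0^\top Y-I\|_F^2\le3L^2/r_0$, and Markov's inequality applies. We condition on (5) from now on.

Put $F=[Q,\,U_0]/(2\sqrt L)$. The algorithm maintains a matrix $W$ with $O(L^2)$ columns. It contains $F$ as a block, and its rows have Euclidean norm at most $1$. Thus $Wo$ is a legal query whenever $\|o\|\le1$. Write
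$$A=MW,\qquad G=A^\top A,\qquad \Lambda=\epsilon^2I+AA^\top .$$
We have $Q=WJ$ for a known matrix $J$ with $\|J\|\le2\sqrt L$. By (5), $AA^\top\succeq MM^\top/(8L)$. Hence $M=AB$ for some $B$ with $\|B\|\le\sqrt{8L}$.

**The Diagonalization Step.** We estimate $G$ with errors measured in the norm
$$|o|_A^2=\|o\|^2+\|Ao\|^2/\bar\sigma^2 .$$
First use Lemma 2 to find $\tilde A$ within $\bar\sigma$ of $A$. Set $P=(I+\tilde A^\top\tilde A/\bar\sigma^2)^{-1/2}$, which does not depend on the order of the rows. If this call succeeds, then
$$\tfrac13|o|_A^2\le\|P^{-1}o\|^2\le3|o|_A^2,$$
and in particular $\|AP\|\le\sqrt3\,\bar\sigma$.

Next estimate each entry of $PGP$ by averaging $m_0$ copies of (3) on the corresponding columns of $WP$. Multiplying by $P^{-1}$ on both sides gives a symmetric estimate $\hat G$. Let $\Delta$ be the least number such that
$$|o^\top(\hat G-G)o'|\le\Delta\,|o|_A|o'|_A\qquad\text{for all }o,o'. \tag{6}$$
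Given that the call to Lemma 2 succeeded, (3) yields $\mathbb E\Delta^2\lesssim\bar\sigma^4/m_0$. We call the iteration *accurate* if that call succeeded and $\Delta\le\epsilon^2/4$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\hat G$, with orthonormal eigenvectors $o_j$. An index $j\le L$ is *active* if $\lambda_j>\epsilon^2$. For an active $j$, put
$$\mu_j=(\lambda_j^{-1}+\bar\sigma^{-2})^{-1/2},\qquad c_j=\mu_j/\sqrt{\lambda_j},\qquad\rho_j=\mu_j\sqrt{\lambda_j}.$$
Then
$$\mu_j\le\min\{\sqrt{\lambda_j},\bar\sigma\}\le\sqrt2\mu_j,\qquad\epsilon\le\sqrt2\mu_j,\qquad\mu_j^2\le\rho_j,\qquad\epsilon^2\le\sqrt2\rho_j. \tag{7}$$
For a random sign vector $x$, let $h=1+\|Q^\top x\|$ and define
$$Z_j=\frac h{\rho_j}\,Z\Big(c_jWo_j,\;\frac{x-QQ^\top x}h\Big),\qquad z_j=QJ^\top o_j .$$
Both arguments of $Z$ lie in $[-1,1]^n$, and $z_j$ is known.

**Lemma 5.** *Put $a_j=Ao_j$. In an accurate iteration there are vectors $b_j\in\mathbb R^n$, one for each active $j$, determined by $M$, $W$ and $\hat G$, such that:*

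1. *$\|a_j\|^2\le2\lambda_j$, and $\|M-\sum_{j\text{ active}}a_jb_j^\top\|\lesssim\epsilon$.*
2. *$b_j=M^\top d_j$, where $\|d_j\|\le3/\sqrt{\lambda_j}$ and $d_j^\top\Lambda d_j\le15$.*
3. *$\|\mathbb E[Z_jx]+z_j-b_j\|\lesssim\epsilon^2/\rho_j$, $\;\|Z_j\|_{L^4}\lesssim\bar\sigma^2/\rho_j$, and $\|z_j\|\lesssim1$.*

**The Amplification Step.** By (7) and part 3, Lemma 4 applies to $Z_j+\langle z_j,x\rangle$ with
$$v=b_j,\qquad V_j=L^C\bar\sigma^2/\mu_j^2,\qquad\nu_j=L^C\epsilon^2/\mu_j^2\lesssim1,$$
where the same $C$ is used in $V_j$ and $\nu_j$. It takes $\lesssim\tau^4$ queries and returns a query $u_j$. The procedure returns a legal query even if the iteration is not accurate.

We now fix the remaining parameters. We may assume $\gamma\le\bar\sigma$, since accuracy $\bar\sigma$ already costs $\lesssim1$ queries in Lemma 2. Put
$$\Gamma=L\ln\big(8L\min\{n,3kL\tau^2\}\big),\qquad m_0=\lceil L^C(\tau^4+\Gamma)\rceil,$$
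$$m_1=\lceil k\log(en/k)\tau^2+\log(en)\tau^4\rceil .$$

> **Algorithm 1: Adaptive Recovery**
>
> 1. Compute $\tilde M$ and $F$. Set $W=F$.
> 2. Repeat $T=\lceil\Gamma\rceil$ times:
>    - Run the diagonalization step, with failure probability $1/(200\Gamma)$ in Lemma 2.
>    - Run the amplification step for each active $j$. Put $u_j=0$ for the other $j\le L$.
>    - Replace $W$ by $\Big[\sqrt{1-1/L}\;W[o_1,\dots,o_L],\;\;F,\;\;[u_1,\dots,u_L]/(\sqrt2L)\Big]$.
> 3. Choose one of the $T$ iterations uniformly. Return to its eigenpairs and to the matrix $W$ with which it began.
> 4. Apply Lemma 2 to $W[o_1,\dots,o_L]$, with accuracy $\gamma$ and $\delta=0.01$, to get columns $\hat a_j$. Reset $\hat a_j=0$ if $\lambda_j<\gamma^2$.
> 5. For each active $j$, let $g_j$ be $z_j$ plus the average of $m_1$ copies of $Z_jx$. Put $\hat b_j=(g_j)_{(s_j)}$. Here $s_j=\lceil\lambda_j/\epsilon^2\rceil$ if $\lambda_j\le\bar\sigma^2$ and $s_j=2kL$ otherwise, capped at $n$.
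> 6. Put $\hat M=\sum_{j\text{ active}}\hat a_j\hat b_j^\top$. Output its rows if they can be matched to the rows of $\tilde M$ within distance $L^C\bar\sigma$. Otherwise output the rows of $\tilde M$.

The update keeps each squared row norm at most $(1-\frac1L)+\frac1{2L}+\frac1{2L}=1$.

**Lemma 6.** *There is $K=L^C$ such that, with probability at least $0.94$, the iteration chosen in Step 3 is accurate and has $H_{\nu_j}(b_j)\le K$ for every active $j$.*

By (4), each $b_j$ then lies in $L^C(B_1+(\epsilon/\mu_j)B_2)$. This has two uses. It makes $b_j$ easy to estimate when the response $a_j$ is weak. It also turns an error $\gamma$ in $a_j$ into an error of about $\gamma$ in the $\ell_1$ norm. Lemmas 5 and 6 and Theorem 2 are proved in Appendix E.

## 4 Lower Bounds

An algorithm has $r$ *rounds* if it makes its queries in $r$ batches of predetermined sizes, each depending only on responses to earlier batches. A non-adaptive algorithm has one round. Every algorithm with $N$ queries can be run in $N$ rounds.

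**Theorem 3.** *Let $1\le p\le2$ and $X=k\ln(2\lfloor n/k\rfloor)$. Suppose an algorithm with $N$ queries and $r$ rounds has $\ell_p$ error $\epsilon$.*

*(a) We have $N\ge\frac1{25}\big(\tau/(2L^2)\big)^{2L}$. If $r=1$, then $N\ge\frac1{25}\big(\tau_p/(2L^3)\big)^{2L}$.*

*(b) If $X\ge6\ln L$, then*
$$N\ge c\big(X\tau_p^2+\log(en)\,\tau_p^4\big)\qquad\text{and}\qquad N\ge c\,r\,\tau_p^4\big((1+X/4)^{1/r}-1\big).$$

The proof is in Appendix A.

*Proof of Theorem 1.* Apply Theorem 2 with $\gamma=\epsilon/4$ and with $\epsilon/(4(2k)^{1/p-1/2})$ in place of $\epsilon$. Keep the $k$ largest entries of each output. Since $\theta=0$, (1) bounds the $\ell_p$ error by $\epsilon$. This proves the upper bound.

We have $X=\Theta(k\log(en/k))$, so Theorem 3 gives the lower bound when $X\ge6\ln L$. Otherwise $n=O_L(1)$. The claimed bound is then $O_L(1+\tau^{2L})$, and it follows from part (a) and $N\ge1$. ∎

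**Corollary 4 (Exponential separation).** *There is $c>0$ with the following property. For all large $k$, for $L=\lfloor k^c\rfloor$ and for a suitable ratio $\epsilon/\sigma$, $\ell_1$ error $\epsilon$ can be achieved in polynomial time with $O(k^3\log n)$ adaptive queries. Every non-adaptive algorithm needs at least $4^L/25$ queries.*

*Proof.* Let $C$ be the constant of Theorem 2, and take $\epsilon=4L^C\sigma$. The algorithm in the preceding proof makes $O(L^Ck^2\log n)$ queries. For small $c$ we have $L^C\le k$ and $\tau_1=\sqrt k/(4L^C)\ge4L^3$. Now apply Theorem 3(a). ∎

**Remark (Rounds and scope).** For fixed $L$, $\ell_1$ error $\sigma$ and $n\le k^{O(1)}$, Theorem 3(b) shows that a query-optimal algorithm needs $\Omega(\log k)$ rounds. Algorithm 1 uses $O_L(\log k)$. The bounds in Theorem 1 match only up to factors depending on $L$, and we have not optimized the powers of $L$. Unknown mixing weights are not treated.

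## Appendix A: Proof of Theorem 3

Scale so that $\sigma=1$.

**Part (a).** Put $h_\ell=\cos(2\pi\ell/L)$ and $h'_\ell=\cos(2\pi(\ell+\frac12)/L)$. For $j<L$, the sum $\sum_\ell\cos^j(\phi+2\pi\ell/L)$ does not depend on $\phi$. So both lists have mean zero, and their first $L-1$ moments agree.

Let $R_a$ and $R'_a$ be the uniform mixtures of $\mathcal N(ah_\ell,1)$ and of $\mathcal N(ah'_\ell,1)$. We claim that
$$\mathrm{KL}(R_a\|R'_a)\le5a^{2L}. \tag{8}$$
For $|a|>1$, convexity bounds the divergence by $2a^2$. For $|a|\le1$, Jensen's inequality shows that the density of $R'_a$ is at least $e^{-1/2}$ times the standard normal density. Expanding in Hermite polynomials then gives
$$\chi^2(R_a\|R'_a)\le\sqrt e\sum_{j\ge L}\frac{4a^{2j}}{j!}\le5a^{2L}.$$

Let $b$ be $k$-sparse with $\|b\|_p=2L^2\epsilon$, and compare the instances $\{h_\ell b\}$ and $\{h'_\ell b\}$. The vector $b$ belongs to the first. Its distance from every vector of the second is at least $(1-\cos\frac\pi L)\|b\|_p\ge4\epsilon$. So the two transcripts are at total variation distance at least $1/3$. Pinsker's inequality, the chain rule and (8) give
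$$\frac29\le5\sum_{t\le N}\mathbb E\langle x_t,b\rangle^{2L}.$$

For the first bound, let $b$ have one nonzero entry, so that $|\langle x_t,b\rangle|\le2L^2/\tau$.

For the second, give $b$ exactly $k$ entries of equal magnitude and average over their signs. Then $\|b\|=2L^2/\tau_p$. Non-adaptive queries do not depend on $b$, so $\mathbb E\langle x_t,b\rangle^{2L}\le(2L-1)!!\,\|b\|^{2L}\le L^L\|b\|^{2L}$.

**Part (b).** Let $S_a=\frac12\mathcal N(a,1)+\frac12\mathcal N(-a,1)$. We first show that
$$\mathrm{KL}(S_a\|S_b)\le\min\{(a-b)^2/2,\;(a^2-b^2)^2\}. \tag{9}$$
Convexity gives the bound $(|a|-|b|)^2/2$. This proves the first estimate, and also the second when $|a|\ge1$.

For $|a|<1$, put $f(t)=\mathrm{KL}(S_a\|S_{\sqrt t})$. Up to a constant, $f(t)=t/2-\mathbb E_{y\sim S_a}\ln\cosh(\sqrt t\,y)$, and $f(a^2)=f'(a^2)=0$. Use the product formula $\cosh z=\prod_i(1+z^2/q_i)$, in which $q_i>0$ and $\sum_iq_i^{-2}=1/6$. It gives $f''\le\mathbb Ey^4/6\le10/6$. Taylor's theorem completes the proof of (9).

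*The prior.* Take $k$ disjoint blocks of $d=\lfloor n/k\rfloor$ coordinates. Independently in each block, give $\beta$ one entry $\pm\delta$, with uniform position and sign, where $\delta=100\epsilon k^{-1/p}$. Put
$$w=k\delta^2=10^4/\tau_p^2 .$$
The mixture consists of $\beta$, $-\beta$ and $L-2$ zero vectors. By averaging we may take the algorithm to be deterministic. Let $Y_t$ be the transcript after $t$ queries.

*The information needed.* Two values of $\beta$ in one $\ell_p$ ball of radius $\epsilon$ differ in at most $k/50$ blocks. So such a ball has prior mass at most
$$\binom k{\lfloor k/50\rfloor}(2d)^{-0.98k}\le e^{-0.8X}.$$
With probability $2/3$, one of the $L$ outputs is within $\epsilon$ of $\beta$. Fano's inequality gives
$$I(\beta;Y_N)\ge\tfrac23(0.8X-\ln L)-\ln2\ge X/4 .$$

*The information gained.* Let $\beta^{-j}$ be $\beta$ with block $j$ set to zero. Let $P^t_\beta$ be the law of $Y_t$ given $\beta$, and define
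$$D_t=\sum_{j\le k}\mathbb E_\beta\,\mathrm{KL}\big(P^t_\beta\,\|\,P^t_{\beta^{-j}}\big).$$
Since the blocks are independent,
$$I(\beta;Y_t)\le\sum_jI(\beta;Y_t\mid\beta^{-j})\le D_t .$$
In particular $D_N\ge X/4$.

Put $a=\langle x_t,\beta\rangle$. Removing one block changes $a$ by at most $\delta$. The chain rule, convexity and (9) give
$$D_t-D_{t-1}\le\min\{w/2,\;\;w(8\,\mathbb Ea^2+2w)\}. \tag{10}$$
The first bound in (10) yields $N\ge X/(2w)$. Since $a^2\le kw$, the second yields $N\ge\ln(2d)/(40w^2)$.

For a fixed query, $a$ is sub-Gaussian under the prior with variance proxy $w$. Hence $\mathbb Ee^{a^2/(4w)}\le\sqrt2$. Suppose that $x_t$ is determined by $Y_s$. The Donsker–Varadhan inequality gives
$$\mathbb Ea^2\le4w\big(I(\beta;Y_s)+\ln\sqrt2\big).$$
So (10) is at most $32w^2(1+D_s)$. If the rounds have sizes $N_1,\dots,N_r$, it follows that
$$1+X/4\le\prod_i(1+32w^2N_i)\le(1+32w^2N/r)^r\le e^{32w^2N}.$$
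This proves the bound involving $r$. It also gives $N\ge\ln(1+X/4)/(32w^2)$. Finally, $\ln(2d)+\ln(1+X/4)\ge c\log(en)$. ∎

## Appendix B: Proof of Lemma 1

It suffices to succeed with probability $3/4$, since we can take entrywise medians of independent runs. Let $\mu_1\le\dots\le\mu_L$ be the entries of $Mx$, and put $R=2L\sigma$.

*A rough estimate.* The distribution function of a response is at most $\frac{\ell-1}L+\frac1{8L}$ at $\mu_\ell-R$, and at least $\frac\ell L-\frac1{8L}$ at $\mu_\ell+R$. Take $O(L^2)$ responses, and let $\tilde\mu_\ell$ be their empirical quantile at level $(\ell-\frac12)/L$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $0.99$ we have $|\tilde\mu_\ell-\mu_\ell|\le R$ for all $\ell$. If $\gamma\ge R$ we are done, so assume $\gamma<R$.

*A frequency.* Put $\omega_0=1/(1000L^2R)$ and $\alpha=8\omega_0R$. Draw $\omega$ uniformly from $[\omega_0,2\omega_0]$. Call a pair of indices *aliased* if $\omega(\mu_\ell-\mu_{\ell'})$ is within $\alpha$ of a nonzero multiple of $2\pi$.

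A pair cannot be aliased if $2\omega_0|\mu_\ell-\mu_{\ell'}|\le\pi$. Otherwise $\omega(\mu_\ell-\mu_{\ell'})$ is uniform on an interval of length at least $\pi/2$, and the pair is aliased with probability at most $2\alpha$. So with probability $0.99$ no pair is aliased.

*The phases.* Let $z_\ell=e^{i\omega\mu_\ell}$. For $j\le L$ we have $j\omega\sigma\le1$ and
$$p_j:=\sum_\ell z_\ell^j=Le^{j^2\omega^2\sigma^2/2}\,\mathbb Ee^{ij\omega y}.$$
With probability $0.99$, $m$ responses give estimates of all the $p_j$ within $\xi=20L^2/\sqrt m$. Choose $m$ so that $8L\xi^{1/L}\le\omega_0\gamma/2$. This requires at most $(L^C\sigma/\gamma)^{2L}$ responses.

The identity $\prod_\ell(1-z_\ell t)=\exp(-\sum_jp_jt^j/j)$ expresses the coefficients of $f(z)=\prod_\ell(z-z_\ell)$ through $p_1,\dots,p_L$. Let $\hat f$ be the monic polynomial obtained from the estimates. Using the estimates multiplies the series by a factor whose coefficients are dominated by those of $(1-t)^{-\xi}$. In positive degrees these are at most $\xi$. So each coefficient of $\hat f-f$ has modulus at most $2^L\xi$, and $|\hat f-f|<4^L\xi$ on $|z|\le2$.

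Consider the union of the discs of radius $4\xi^{1/L}$ about the $z_\ell$. On its boundary, $|f|\ge4^L\xi$. By Rouché's theorem, $f$ and $\hat f$ have equally many roots in each connected component. Hence their roots can be matched within $8L\xi^{1/L}\le\omega_0\gamma/2$. This gives each $\mu_\ell$ within $\gamma$, modulo $2\pi/\omega$.

*Unwrapping.* For each root, choose the representative that lies within $2R$ of some $\tilde\mu_{\ell'}$. The correct representative qualifies. Any other would give an aliased pair. Sorting the results does not increase the largest error. ∎

## Appendix C: Proof of Lemma 3

**Lemma 7.** *Let $g$ be the average of $m$ independent copies of $Zx$, where $x\in\{\pm1\}^n$ and $\mathbb EZ^2\le V^2$. For $s\le n$,*
$$\mathbb E\|(g-\mathbb Eg)_{(s)}\|\le CV\sqrt{s\log(en/s)/m}.$$

*Proof.* The map $v\mapsto\|v_{(s)}\|$ is a norm. By symmetrization it suffices to bound it for $g'=\frac1m\sum_a\xi_aZ_ax_a$, where the $\xi_a$ are independent signs. Given the $(x_a,Z_a)$, each entry of $g'$ is sub-Gaussian with variance proxy $q=\sum_aZ_a^2/m^2$. By Jensen's inequality,
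$$\exp\Big(\frac{\mathbb E_\xi\|g'_{(s)}\|^2}{4qs}\Big)\le\frac1s\sum_i\mathbb E_\xi\,e^{(g'_i)^2/(4q)}\le\frac{\sqrt2\,n}s .$$
Now use $\mathbb Eq\le V^2/m$. ∎

*Labelled measurements.* Draw $x_0$ uniformly from $[-1,1]^n$. Its inner product with a unit vector is log-concave with variance $1/3$, so it has bounded density. Hence with probability $0.999$,
$$|\langle x_0,\beta^\ell-\beta^{\ell'}\rangle|\ge cL^{-2}\|\beta^\ell-\beta^{\ell'}\|\qquad\text{for all }\ell,\ell'.$$
Number the vectors in increasing order of $\langle x_0,\beta^\ell\rangle$.

Let $x$ be a random sign vector, and let $t$ be a sufficiently small constant times $L^{-3}$. By Chebyshev's inequality, $x_0+tx$ orders the vectors as $x_0$ does, except with probability $10^{-8}$. Apply Lemma 1 to $x_0/2$ and to $(x_0+tx)/2$ with accuracy $L^C\sigma$, and subtract the sorted lists. This takes $\lesssim1$ queries. Except with probability $10^{-7}$, it gives every $\langle x,\beta^\ell\rangle$ within some $\sigma'\lesssim\sigma$.

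Do this for independent $x_1,\dots,x_m$, with $m=\lceil Ck\log(en/k)\rceil$. With probability $0.999$, the set $S$ of failed trials has size at most $10^{-4}m$.

*Decoding.* We use $\ell_1$ regression, as in [20]. Define $\|h\|_*=\|h\|+\|h\|_1/\sqrt k$, so that $\langle h,g\rangle\le\|h\|_*\|g_{(k)}\|$. Let $\phi(t)$ be $|t|$ or $(|t|-100)_+$. Symmetrization, the contraction principle [22] and Lemma 7 show that, for large $C$, with probability $0.999$ both choices satisfy
$$\sup_{\|h\|_*\le1}\Big|\frac1m\sum_a\phi(\langle x_a,h\rangle)-\mathbb E\phi(\langle x,h\rangle)\Big|\le\frac1{100}.$$
We have $\mathbb E|\langle x,h\rangle|\ge\|h\|/2$, $\;|t|\le100+(|t|-100)_+$ and $(|t|-100)_+\le t^2/400$. It follows that, for all $h$,
$$\frac1m\sum_a|\langle x_a,h\rangle|\ge\frac{\|h\|}2-\frac{\|h\|_*}{100},\qquad\frac1m\sum_{a\in S}|\langle x_a,h\rangle|\le\frac{\|h\|_*}{40}.$$

Fix $\ell$, and let $y_a$ be the estimates of $\langle x_a,\beta^\ell\rangle$. Let $\tilde\beta^\ell$ minimize
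$$\frac1m\sum_a|y_a-\langle x_a,b\rangle|+\frac{\|b\|_1}{6\sqrt k}.$$
Put $h=\tilde\beta^\ell-\beta^\ell$. Moving from $\beta^\ell$ to $\tilde\beta^\ell$ raises the first term by at least $\|h\|/2-\|h\|_*/12-2\sigma'$. It raises the second by at least $(\|h\|_1/\sqrt k-2\|h\|-2\theta)/6$. The total change is nonpositive, so $\|h\|_*\le24\sigma'+4\theta$. Let $\tilde M$ have rows $\tilde\beta^\ell$. ∎

## Appendix D: Proof of Lemma 4

Scale so that $V=1$. The number $m$ of copies then lies between $\nu^{-2}$ and $2\nu^{-2}$. Put
$$\alpha=\nu/40,\qquad Z'=Z\,\mathbf 1\{|Z|\le1/\alpha\},\qquad w=\mathbb E[Z'x].$$
The coordinates of $x$ are orthonormal random variables, and $|Z-Z'|\le\alpha Z^2$. Bessel's inequality gives $\|w\|\le1$ and $\|w-v\|\le2\nu$.

Start from $u=0$. For each copy $(x,Z)$ in turn, update all coordinates by
$$u_i\leftarrow u_i+\alpha Z'x_i\,(1-|u_i|).$$
Since $|\alpha Z'|\le1$, the vector $u$ stays in $[-1,1]^n$. Let $f_{a,i}$ be the value of $1-|u_i|$ before step $a$. For a vector $q$, put
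$$D(q)=\alpha\sum_{a,i}q_i^2f_{a,i}.$$

*A lower bound on $D(w)$.* In step $a$, the increment of $u_i$ has conditional mean $\alpha w_if_{a,i}$. The martingale part of $u_i$ has total variance at most $m\alpha^2\le1/800$. By Kolmogorov's maximal inequality, it stays within $1/4$ of zero except with probability $1/50$.

On that event, $f_{a,i}\ge1/2$ during the first $\min\{m,\lfloor1/(4\alpha|w_i|)\rfloor\}$ steps. Since $\alpha|w_i|\le1/40$, coordinate $i$ then contributes at least $\frac1{80}\min\{|w_i|,w_i^2/\nu\}$ to $D(w)$. Apply Markov's inequality to the share of $H_\nu(w)$ carried by the coordinates where the event fails. With probability at least $24/25$,
$$D(w)\ge H_\nu(w)/160 .$$

*The correlation with $v$.* The conditional means of the increments of $\langle v,u\rangle$ sum to
$$\alpha\sum_{a,i}v_iw_if_{a,i}=\frac{D(v)+D(w)-D(v-w)}2\ge\frac{D(v)+D(w)}2-\frac\nu{10}.$$
Let $Y$ be the martingale part of $\langle v,u\rangle$. By the Cauchy–Schwarz inequality and the fourth moment bound for sums of random signs, its conditional variance in step $a$ is at most $\sqrt3\,\alpha^2\sum_iv_i^2f_{a,i}^2$. So the sum $\langle Y\rangle$ of its conditional variances is at most $2\alpha D(v)$.

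The Dubins–Savage inequality [21] states that a square-integrable martingale started at zero satisfies $\Pr(Y\le-A\langle Y\rangle-B)\le1/(1+AB)$ for all $A,B>0$. Take $A=1/(4\alpha)$ and $B=\nu$. Then $Y\ge-D(v)/2-\nu$ except with probability $1/11$.

Altogether, with probability at least $4/5$,
$$\langle v,u\rangle\ge H_\nu(w)/320-1.1\nu .$$
Finally, $H_\nu(v)\le4H_\nu(w)+4H_\nu(v-w)\le4H_\nu(w)+16\nu$. ∎

## Appendix E: Analysis of Algorithm 1 and Proof of Theorem 2

**Proof of Lemma 5.** By (6) and $\epsilon\le\bar\sigma$, every eigenpair satisfies
$$\big|\lambda_j-\|a_j\|^2\big|\le(\epsilon^2+\|a_j\|^2)/4 .$$
On the kernel of $A$, which has codimension at most $L$, the quadratic form $\hat G$ is at most $\Delta$ on unit vectors. So $\lambda_j\le\epsilon^2$ for $j>L$. It follows that $\|a_j\|^2\le2\lambda_j$ for active $j$, and $\|a_j\|^2\le2\epsilon^2$ for all other $j$.

Fix an active $j$. We have $|c_jo_j|_A^2\le2$. By (6), the functional $o\mapsto c_jo_j^\top(G-\hat G)o$ has norm at most $\epsilon^2$ with respect to $|\cdot|_A$. Now $|o|_A$ is the Euclidean norm of the pair $(o,Ao/\bar\sigma)$. So there are vectors $e,e'$ of norm at most $\epsilon^2$ with
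$$c_j(G-\hat G)o_j=e+A^\top e'/\bar\sigma .$$
Define
$$d_j=\frac{c_ja_j-e'/\bar\sigma}{\rho_j},\qquad b_j=M^\top d_j .$$
Since $c_j\hat Go_j=\rho_jo_j$, we obtain
$$A^\top d_j=o_j+e/\rho_j. \tag{11}$$

*Part 2.* By (7), $\|d_j\|\le(\sqrt2\mu_j+\epsilon)/\rho_j\le3/\sqrt{\lambda_j}$. Also
$$d_j^\top\Lambda d_j=\epsilon^2\|d_j\|^2+\|A^\top d_j\|^2\le9+(1+\sqrt2)^2\le15 .$$

*Part 1.* We have $M=AB=\sum_ja_j(B^\top o_j)^\top$, with the sum over all $O(L^2)$ eigenvectors. Each inactive term has norm $\lesssim\epsilon$. For active $j$, (11) gives $b_j-B^\top o_j=B^\top e/\rho_j$. Replacing $B^\top o_j$ by $b_j$ therefore changes the term by
$$\lesssim\sqrt{\lambda_j}\,\epsilon^2/\rho_j=\epsilon^2/\mu_j\lesssim\epsilon .$$

*Part 3.* By (3), $\mathbb E[Z_j\mid x]=\langle c_ja_j,M_\perp x\rangle/\rho_j$. Hence $\mathbb E[Z_jx]=c_jM_\perp^\top a_j/\rho_j$. Since $M=M_\perp+AJQ^\top$, (11) gives
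$$b_j=M_\perp^\top d_j+QJ^\top(o_j+e/\rho_j).$$
Subtracting,
$$\mathbb E[Z_jx]+z_j-b_j=\big(M_\perp^\top e'/\bar\sigma-QJ^\top e\big)/\rho_j .$$
By (5), this has norm $\lesssim\epsilon^2/\rho_j$.

Given $x$, (3) bounds the $L^4$ norm of $\rho_jZ_j$ by $L^Ch(\bar\sigma^2+\|M_\perp x\|^2)$. By Khintchine's inequality, every fixed moment of $h$ and of $\|M_\perp x\|/\bar\sigma$ is $\lesssim1$. This gives the bound on $Z_j$. Lastly, $\|z_j\|\le\|J\|\lesssim1$. ∎

**Proof of Lemma 6.** Use the potential $\Phi(W)=\ln\det(\Lambda/\epsilon^2)$.

*Its range.* The rows of $W$ have norm at most $1$. So for every $d\in\mathbb R^L$,
$$\|A^\top d\|\le\|M^\top d\|_1\le\min\Big\{\sqrt n\,\|M^\top d\|,\;\sqrt{kL}\,\big(\|M^\top d\|+\theta\|d\|\big)\Big\}.$$
Together with $\theta\le\sigma$ and $AA^\top\succeq MM^\top/(8L)$, this gives
$$\frac{\epsilon^2I+MM^\top}{8L}\preceq\Lambda\preceq\min\{n,3kL\tau^2\}\,(\epsilon^2I+MM^\top).$$
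So $\Phi$ always lies in one fixed interval of length $\Gamma$.

*The loss in an iteration.* Let $\mathcal E$ be the event that the call to Lemma 2 succeeds and $\Delta\le\bar\sigma^2/4$. Put $O=[o_1,\dots,o_L]$ and $\delta=\Delta/\bar\sigma^2$. By (6),
$$(1-\delta)G-\Delta I\preceq\hat G\preceq(1+\delta)G+\Delta I .$$
The eigenvalues of $O^\top\hat GO$ are the top $L$ eigenvalues of $\hat G$. Hence on $\mathcal E$,
$$\lambda_i(O^\top GO)\ge(1-2\delta)\lambda_i(G)-2\Delta\qquad(i\le L).$$
We have $\Phi=\sum_{i\le L}\ln(1+\lambda_i(G)/\epsilon^2)$. So replacing $W$ by $WO$ lowers $\Phi$ by at most $L(4\delta+2\Delta/\epsilon^2)\le6L\Delta/\epsilon^2$. The factor $\sqrt{1-1/L}$ lowers it by at most $2$. Appending columns cannot lower it. Outside $\mathcal E$ the loss is at most $\Gamma$.

Recall that $\mathbb E\Delta^2\lesssim\bar\sigma^4/m_0$ when Lemma 2 succeeds. Take the exponent in $m_0$ large enough that, conditionally on the past,
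$$\frac{6L\,\mathbb E[\Delta\mathbf 1_{\mathcal E}]}{\epsilon^2}\le\frac12,\qquad\Gamma\Pr(\mathcal E^c)\le\frac12,\qquad\Pr(\text{not accurate})\le0.01 .$$
The expected loss in an iteration is then at most $3$.

*The gain.* Call an iteration *unfinished* if it is accurate and $H_{\nu_j}(b_j)>K$ for some active $j$. By Lemma 4, with conditional probability $4/5$ we then have $\langle b_j,u_j\rangle\ge K/1280-2\nu_j$. Part 2 of Lemma 5 and the Cauchy–Schwarz inequality give
$$\langle b_j,u_j\rangle^2=\langle d_j,Mu_j\rangle^2\le15\,(Mu_j)^\top\Lambda^{-1}(Mu_j).$$
Compression and rescaling only decrease $\Lambda$ in the semidefinite order. By the matrix determinant lemma, appending the column $u_j/(\sqrt2L)$ immediately after them raises $\Phi$ by at least
$$\ln\Big(1+\frac{\langle b_j,u_j\rangle^2}{30L^2}\Big).$$
Since $\nu_j\lesssim1$, we can fix $K=L^C$ so that this is at least $100$.

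*Conclusion.* Let $p_t$ be the probability that iteration $t$ is unfinished. The expected change of $\Phi$ in that iteration is at least $80p_t-3$. The total change is at most $\Gamma\le T$. So the average of the $p_t$ is at most $4/80=0.05$. Adding the probability $0.01$ of an inaccurate iteration proves the lemma. ∎

**Proof of Theorem 2.** Suppose first that $\theta\le\sigma$. Condition on (5), on the event of Lemma 6, and on the success of Step 4. Order the rows of $M$ as in the output of Step 4. By (4), every active $j$ has
$$b_j\in L^C\big(B_1+(\epsilon/\mu_j)B_2\big). \tag{12}$$

*The error in $\hat b_j$.* Apply Lemma 7, Markov's inequality, part 3 of Lemma 5 and (1). With probability $0.99$, for all active $j$ and all $s_j$-sparse $w$,
$$\|\hat b_j-b_j\|\lesssim\|b_j-w\|+\frac{\epsilon^2}{\rho_j}+\frac{\bar\sigma^2}{\rho_j}\sqrt{\frac{s_j\log(en/s_j)}{m_1}} .$$
We claim that $\|\hat b_j-b_j\|\lesssim(\epsilon+\theta)/\sqrt{\lambda_j}$. The middle term satisfies this bound by (7). For the other two terms there are two cases.

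- If $\lambda_j\le\bar\sigma^2$, then $\mu_j\ge\sqrt{\lambda_j/2}$ and $\rho_j\ge\lambda_j/\sqrt2$. Let $w$ consist of the $s_j$ largest entries of the $\ell_1$ part in (12). By (1), $\|b_j-w\|\lesssim\epsilon/\sqrt{\lambda_j}$. The last term has the same bound, because $s_j\le2\lambda_j/\epsilon^2$ and $m_1\ge\tau^4\log(en)$.
- If $\lambda_j>\bar\sigma^2$, then $\rho_j\ge\bar\sigma\sqrt{\lambda_j/2}$. Take $w=\sum_\ell(d_j)_\ell\,\beta^\ell_{(2k)}$. By (1), $\|\beta^\ell-\beta^\ell_{(2k)}\|\le\theta$. So part 2 of Lemma 5 gives $\|b_j-w\|\lesssim\theta/\sqrt{\lambda_j}$. The last term is $\lesssim\epsilon/\sqrt{\lambda_j}$, because $m_1\ge k\log(en/k)\tau^2$.

*The error in $\hat M$.* Step 4, Lemma 5 and (7) give
$$\|\hat a_j-a_j\|\le\sqrt2\min\{\gamma,\sqrt{\lambda_j}\}\le2\min\{\gamma,\mu_j\},\qquad\|\hat a_j\|\le3\sqrt{\lambda_j}.$$
With sums over the active indices, write
$$\hat M-M=\sum_j(\hat a_j-a_j)b_j^\top+\sum_j\hat a_j(\hat b_j-b_j)^\top+\Big(\sum_ja_jb_j^\top-M\Big).$$
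By (12), each row of the first sum lies in $L^C(\gamma B_1+\epsilon B_2)$. The second sum has norm $\lesssim\epsilon+\theta$, and the last term has norm $\lesssim\epsilon$. So each row of $\hat M-M$ lies in
$$L^C\big(\gamma B_1+(\epsilon+\theta)B_2\big).$$
These rows have norm $\lesssim\bar\sigma$, so the test in Step 6 passes for a suitable exponent. The total failure probability is at most $0.02+0.06+0.01+0.01=0.1$.

*The case $\theta>\sigma$.* Step 6 ensures that the output is within $L^C\bar\sigma$ of $\tilde M$. By Lemma 3, its error is $\lesssim\theta$ with probability $0.99$.

*The number of queries.* These counts hold whatever the responses are. Step 1 uses $\lesssim k\log(en/k)$ queries. Step 2 uses
$$\lesssim\Gamma(\tau^4+\Gamma)\lesssim\tau^4\log(en)+\log^2(2k\tau)\lesssim m_1 .$$
Step 4 uses $\lesssim1+(L^C\sigma/\gamma)^{2L}$, and Step 5 uses $\lesssim m_1$. Every step takes time polynomial in $n$, $L$ and its number of queries.

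Running the algorithm with $\epsilon L^{-C}$ and $\gamma L^{-C}$ in place of $\epsilon$ and $\gamma$ gives the theorem. ∎
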